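\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Short Proofs for Distributed Tests of a Mean Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Du and Zhao (2021) found the limiting distributions of two divide and conquer statistics for testing a mean vector. One is a Hotelling statistic for normal data whose dimension is at most a fixed fraction, less than one, of the local sample size. The other is a spatial sign statistic for high dimensional elliptical data. We reprove these limits by one argument: each centered statistic is a quadratic polynomial in Gaussian variables plus a remainder of negligible variance. The proofs use no fourth moment of either statistic, no martingale limit theorem and no concentration inequality. For the sign statistic, only one of the four original eigenvalue conditions is needed, namely $\Tr(\Sigma^4)=o\{\Tr^2(\Sigma^2)\}$, and the number of machines need not diverge. The conditions on the local alternatives are unchanged.

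\medskip
\noindent{\bf Key words:} divide and conquer, Gaussian coupling, mean test, spatial sign.
\end{abstract}

\section{Introduction}

When a sample is spread over many machines, a cheap way to test a hypothesis is to compute one number on each machine and add the results. Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d.\ with center $\mu$, and consider
\[
H_0:\mu=\mu_0\qquad\text{versus}\qquad H_1:\mu\ne\mu_0 .
\]
\citet{DuZhao} applied this scheme to Hotelling's $T^2$ and to the spatial sign statistic of \citet{Wang}. Their three theorems give the limiting distributions and quantify the power lost by splitting the sample.

Their proofs verify Lyapunov's condition on each machine. For Hotelling's statistic this takes the first four moments of the central and noncentral $F$ distributions. The main effort goes into the sign statistic. Its fourth power is expanded by patterns of indices, and under the alternative it is split into five pieces. The resulting terms are estimated with Lemmas 1, 4, 5 and 6 of \citet{Wang}.

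This paper gives shorter proofs that need none of those lemmas. The spatial sign of an elliptical vector can be written exactly as $Y/\|Y\|$, with $Y$ Gaussian and $E\|Y\|^2=1$. When no eigenvalue dominates, $1/\|Y\|$ tends to one in every $L^q$. We delete this factor, bound the error by the Cauchy--Schwarz inequality, and are left with a Gaussian quadratic form, whose moment generating function is explicit. The same fact about $1/\|Y\|$ supplies the matrix estimates needed under the alternative. For Hotelling's statistic, the Gaussian polynomial is the linear regression of a chi-square ratio on its numerator and denominator.

All the limits for the distributed statistics are obtained under the original hypotheses or weaker ones. The auxiliary claim of \citet{DuZhao} that the centralized Hotelling test is consistent needs a restriction on $p/n$. It is implied by their condition (A1), and Section 2.2 shows that it cannot simply be omitted.

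Section 2 states the results for Hotelling's statistic. Section 3 reviews the closest earlier work and states the main result, on the sign statistic. Section 4 is a short discussion, and Section 5 contains the proofs. The theorems and conditions are numbered as in \citet{DuZhao}.

\section{The Hotelling Test in Distributed Frameworks}

Throughout, the indices are divided, independently of the data, into $k$ blocks $S_1,\dots,S_k$ of size $m=n/k$. We put $\theta=\mu-\mu_0$. All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\subsection{The null distribution}

Let $X_i\sim N_p(\mu,\Sigma)$ with $\Sigma$ positive definite. Let $\bar X_l$ and $\hat\Sigma_l$ be the sample mean and the sample covariance matrix (with divisor $m$) of block $l$. Define
\[
T_l^2=(m-1)(\bar X_l-\mu_0)^\top\hat\Sigma_l^{-1}(\bar X_l-\mu_0),
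\qquad
T^2_{dis,n}=\frac1{k\sqrt p}\sum_{l=1}^kT_l^2,
\]
and set $\kappa=(m-1)/(m-p-2)$. The following condition is used.
\begin{itemize}
\item[(A1)] $m\to\infty$, and $\gamma_n=p/m<1$ satisfies $\gamma_n\to r\in[0,1)$.
\end{itemize}

\begin{theorem}\label{T1}
For normal data under $H_0$, if (A1) holds and $k\to\infty$, then
\[
\sqrt k\,\big(T^2_{dis,n}-\kappa\sqrt p\,\big)\dto N\big(0,\,2(1-r)^{-3}\big).
\]
\end{theorem}

\subsection{The power}

Fix $\alpha\in(0,1)$, and let $z=z_{1-\alpha/2}$ be the standard normal quantile. The distributed test rejects when
\[
\{(1-r)^3k/2\}^{1/2}\,|T^2_{dis,n}-\kappa\sqrt p\,|>z .
\]
Denote its power by $\psi_n^{dis}$, and the power of the level $\alpha$ Hotelling test on the whole sample by $\psi_n^{cen}$. With $\Delta=\theta^\top\Sigma^{-1}\theta$, put
\[
A_{1n}=\Big(\frac{\gamma_n}{\gamma_n+2\Delta+\Delta^2}\Big)^{1/2},\qquad
A_{2n}=\Big(\frac{n\Delta^2}{\gamma_n+2\Delta+\Delta^2}\Big)^{1/2},
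\]
and $\beta_n=A_{2n}\sqrt{(1-\gamma_n)/2}$.

\begin{theorem}\label{T2}
Suppose that the data are normal.
\begin{itemize}
\item[(1)] If $\limsup p/n<1$ and $n\Delta/\sqrt p\to\infty$, then $\psi_n^{cen}\to1$.
\item[(2)] If (A1) holds and $k\to\infty$, then for every sequence of alternatives
\[
\psi_n^{dis}-\big\{1-\Phi(A_{1n}z-\beta_n)+\Phi(-A_{1n}z-\beta_n)\big\}\to0 .
\]
\end{itemize}
\end{theorem}

The restriction $\limsup p/n<1$ follows from (A1), but \citet{DuZhao} do not list it in part (1). Without it that claim is false. Take $p=n-1$ and $\Delta=1$. By \eqref{ratio} below, the centralized statistic divided by $n^2$ tends in law to $1/\chi_1^2$ under $H_0$ and to $2/\chi_1^2$ under $H_1$. The power therefore tends to $P(\chi_1^2<2q_\alpha)<1$, where $q_\alpha$ is the $\alpha$ quantile of $\chi_1^2$.

\section{The Sign Test in High-dimensional Cases}

\subsection{Review of earlier arguments}

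The centralized sign statistic was analyzed by \citet{Wang}, and in the spherical case by \citet{PV}. \citet{ChenPeng} studied distributed symmetric statistics in general. Two further papers are closest to our method. \citet{CC} showed that the sign statistic behaves like the corresponding sum of inner products of the observations when the coordinates form a stationary mixing sequence. They also treated random rescalings of such sequences. In their limits the dimension grows first, with the sample size fixed.

\citet{ZhaoFeng} treated the centralized statistic under $H_0$. They used Lindeberg's method to replace the signs, one at a time, by Gaussian vectors with the same covariance. This allows general eigenvalues, subject to a condition on the kurtosis of the inner product of two signs. They remark that this kurtosis is bounded under trace conditions, which anticipates our null result for $k=1$. We use instead the Gaussian vectors that generate the signs. A single variance bound then takes the place of the replacement scheme and the kurtosis estimate.

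Several ingredients below are standard, and we claim no novelty for them. These are the normal limit for Gaussian quadratic forms, the use of the arithmetic--geometric mean inequality for negative moments, and the expansion of the sign function \citep[see][Chapter 6]{Oja}. Comparing each sign with its value under $H_0$ follows \citet{Wang} and \citet{DuZhao}. The linearization of a single Hotelling ratio in high dimension appears in \citet{BS}.

\subsection{The distributed sign statistic}

Consider the elliptical model
\begin{equation}\label{model}
X_i=\mu+\epsilon_i,\qquad \epsilon_i=R_i\Gamma U_i .
\end{equation}
Here $\Gamma$ is a $p\times p$ matrix, $U_i$ is uniform on the unit sphere, and $R_i\ge0$ is independent of $U_i$. We take $P(\epsilon_i=0)=0$, as is implicit in the original definitions
\[
W_i=\frac{\epsilon_i}{\|\epsilon_i\|},\qquad
A_\epsilon=E\,\frac{I_p-W_1W_1^\top}{\|\epsilon_1\|},\qquad
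B_\epsilon=E(W_1W_1^\top).
\]
The matrix $A_\epsilon$ is needed only under $H_1$, where (A4$'$) below makes it finite for large $n$.

The spatial sign of $x$ is $x/\|x\|$, or $0$ if $x=0$. Let $Z_i$ be the spatial sign of $X_i-\mu_0$. Write $\sum'$ for the sum over the $N=n(m-1)/2$ pairs $i<j$ that lie in a common block. The statistic is
\[
G_{dis,n}={\sum}'Z_i^\top Z_j .
\]

Let $\Sigma=\Gamma\Gamma^\top$, let $a_j=\Tr(\Sigma^j)$, and let $a_{\max}$ be the largest eigenvalue of $\Sigma$. The conditions below do not change when $\Sigma$ is multiplied by a positive number, so $\cov(X_i)$ may be used instead whenever it exists.
\begin{itemize}
\item[(A2)(i)] $a_4=o(a_2^2)$.
\item[(A3)] $\|\theta\|^{2\delta}E\|\epsilon_1\|^{-2-2\delta}=o\{(E\|\epsilon_1\|^{-1})^2\}$ for some $\delta\in(0,1)$.
\item[(A4$'$)] $\tau:=\|\theta\|^2E\|\epsilon_1\|^{-2}=o\big(\min\{a_2/(m\,a_{\max}a_1),\ a_2^{1/2}/(m^{1/2}a_1)\}\big)$.
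\end{itemize}

\begin{theorem}\label{T3}
Assume the model \eqref{model} and (A2)(i). Let $k\ge1$ and $m\ge2$ depend on $n$ in any way.
\begin{itemize}
\item[(1)] Under $H_0$,
\[
\frac{G_{dis,n}}{\sqrt{N\,\Tr(B_\epsilon^2)}}\dto N(0,1).
\]
\item[(2)] Under $H_1$, if (A3) and (A4$'$) also hold, then with a nonrandom $o(1)$,
\[
\frac{G_{dis,n}-N\,\theta^\top A_\epsilon^2\theta\,(1+o(1))}{\sqrt{N\,\Tr(B_\epsilon^2)}}\dto N(0,1).
\]
\end{itemize}
\end{theorem}

Theorem 3 of \citet{DuZhao} has the same conclusions. It assumes in addition that $\min\{k,m,p\}\to\infty$, together with one further eigenvalue condition in part (1) and three in part (2). The case $k=1$ gives the centralized limits of \citet{Wang}.

\section{Discussion}

The proof of Theorem \ref{T3} uses (A2)(i) only through two consequences. The first, $a_{\max}=o(a_1)$, allows the signs to be replaced by Gaussian vectors. The second, $a_{\max}^2=o(ka_2)$, makes the resulting quadratic form asymptotically normal, and is automatic when $k\to\infty$. The coupling does not apply when one eigenvalue carries a fixed share of the trace. That case is also outside the hypotheses of \citet{DuZhao}.

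\section{Appendix}

All three proofs rest on the following classical limit.

\begin{lemma}\label{L1}
Let $Q=\sum_j\{c_j(\xi_j^2-1)+b_j\xi_j\}$ be a finite sum, where the $\xi_j$ are independent $N(0,1)$ variables and the coefficients depend on $n$. Put $s^2=\var(Q)=\sum_j(2c_j^2+b_j^2)$. If $\max_j|c_j|/s\to0$, then $Q/s\dto N(0,1)$.
\end{lemma}

\begin{proof}
Scale so that $s=1$. For fixed real $t$ and large $n$,
\[
\log Ee^{tQ}=\sum_j\Big\{-tc_j-\frac{\log(1-2tc_j)}2+\frac{t^2b_j^2}{2(1-2tc_j)}\Big\}
=\frac{t^2}2+O\big(\max_j|c_j|\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We allow any $\Delta\ge0$, so that the calculation also serves for Theorem \ref{T2}. Put $d=m-p$, which tends to infinity by (A1). The exact law of Hotelling's statistic \citep[Chapter 5]{Anderson} is
\begin{equation}\label{ratio}
T_l^2=(m-1)J_l/V_l,\qquad J_l\sim\chi_p^2(m\Delta),\quad V_l\sim\chi_d^2,
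\end{equation}
with all these variables independent. Here $J_l$ has mean $u=p+m\Delta$ and variance $v=2p+4m\Delta$. For $d>4$ we have $EV_l^{-1}=1/(d-2)$ and $EV_l^{-2}=1/\{(d-2)(d-4)\}$. Thus $F_l=T_l^2/\kappa=(d-2)J_l/V_l$ has mean $u$.

Let $L_l=J_l-uV_l/d$. It has mean zero and variance
\[
\sigma_\Delta^2=v+\frac{2u^2}d=\frac{2m(\gamma_n+2\Delta+\Delta^2)}{1-\gamma_n}.
\]
Both $F_l$ and $L_l$ have covariance $v$ with $J_l$ and covariance $-2u$ with $V_l$. So $F_l-L_l$ is uncorrelated with $L_l$. Moreover,
\begin{equation}\label{varF}
\var(F_l)=\frac{(d-2)v+2u^2}{d-4}\le\frac d{d-4}\,\sigma_\Delta^2 .
\end{equation}
Hence $\var(F_l-L_l)\le4\sigma_\Delta^2/(d-4)=o(\sigma_\Delta^2)$.

The sum $\sum_lL_l$ has the form in Lemma \ref{L1}, with $kp$ of the $c_j$ equal to $1$ and the other $kd$ equal to $-u/d$. Each value occurs at least $k$ times, so $\max_jc_j^2/s^2\le1/(2k)\to0$. Since the blocks are independent, the centered remainder has variance $o(k\sigma_\Delta^2)$, and
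\begin{equation}\label{Xi}
\Xi_n:=\frac{\sum_l(F_l-p-m\Delta)}{\sqrt k\,\sigma_\Delta}\dto N(0,1).
\end{equation}
For $\Delta=0$, the variable in Theorem \ref{T1} equals $\kappa\sigma_0\Xi_n/\sqrt p$, and
\[
\kappa^2\sigma_0^2/p=2\kappa^2/(1-\gamma_n)\to2(1-r)^{-3}.\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem \ref{T2}}

(1) Use the mean of $F_1$ and \eqref{varF} with $k=1$ and $m=n$. Under $H_0$, $F_1$ has mean $p$ and variance $O(p)$. By Chebyshev's inequality its critical value is at most $p+O(\sqrt p)=p+o(n\Delta)$. Under $H_1$, it has mean $p+n\Delta$ and variance $O(p+n\Delta+n\Delta^2)=o(n^2\Delta^2)$. A second use of Chebyshev's inequality gives $\psi_n^{cen}\to1$.

(2) By the last display of Section 5.1, the test rejects when
\[
\Big|\sum_l(F_l-p)\Big|>\sqrt k\,\sigma_0z(1+o(1)),
\]
with a nonrandom $o(1)$. We have the exact identities $\sigma_0/\sigma_\Delta=A_{1n}$ and $\sqrt k\,m\Delta/\sigma_\Delta=\beta_n$. As $A_{1n}\le1$, the rejection event is $|\Xi_n+\beta_n|>A_{1n}z+o(1)$. The distribution functions in \eqref{Xi} converge uniformly because $\Phi$ is continuous, and the claim follows. \hfill$\blacksquare$

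\subsection{Proof of Theorem \ref{T3}}

Move a constant from $\Gamma$ to $R_i$ so that $a_1=1$. Let $\lambda_1,\lambda_2,\dots$ be the positive eigenvalues of $\Sigma$, and put $\lambda=a_{\max}$. Since $\lambda^4\le a_4$ and $a_2\le\lambda$, condition (A2)(i) gives
\begin{equation}\label{eig}
\lambda^2=o(a_2),\qquad \lambda\to0 .
\end{equation}
We may take $U_i=g_i/\|g_i\|$, where the $g_i$ are i.i.d.\ $N_p(0,I_p)$ and independent of the radii. Then
\[
W_i=\rho_iY_i,\qquad\text{where}\quad Y_i=\Gamma g_i\sim N_p(0,\Sigma),\quad \rho_i=1/\|Y_i\| .
\]

\begin{lemma}\label{L2}
For every fixed $q\ge1$, $\|\rho_1-1\|_q\to0$.
\end{lemma}

\begin{proof}
Write $\|Y_1\|^2=\sum_j\lambda_j\xi_j^2$ with independent standard normal $\xi_j$. This has mean $1$ and variance $2a_2\le2\lambda$, so $\rho_1\to1$ in probability. It remains to bound every moment of $\rho_1$. The weighted arithmetic--geometric mean inequality gives $\|Y_1\|\ge\prod_j|\xi_j|^{\lambda_j}$. Put $c=E|\xi_1|^{-1/2}<\infty$. Once $2q\lambda\le1$, independence and Jensen's inequality give
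\[
E\rho_1^q\le\prod_jE|\xi_j|^{-q\lambda_j}\le\prod_jc^{2q\lambda_j}=c^{2q}.\qedhere
\]
\end{proof}

\noindent(1) \emph{The null hypothesis.} Here $Z_i=W_i$. We compare $\sum'W_i^\top W_j$ with $Q=\sum'Y_i^\top Y_j$.

The variable $Q$ is a quadratic form in the entries of $g_1,\dots,g_n$. Ordered by blocks, its matrix is
\[
M=\tfrac12\,I_k\otimes(\mathbf 1_m\mathbf 1_m^\top-I_m)\otimes\Gamma^\top\Gamma .
\]
We have $\Tr(M)=0$, $\|M\|=(m-1)\lambda/2$ and $\var(Q)=2\Tr(M^2)=Na_2$. By \eqref{eig}, $\|M\|^2/\var(Q)\le\lambda^2/(2ka_2)\to0$. Diagonalizing $M$ and applying Lemma \ref{L1} gives $Q/\sqrt{Na_2}\dto N(0,1)$.

The differences are $e_{ij}=W_i^\top W_j-Y_i^\top Y_j=(\rho_i\rho_j-1)Y_i^\top Y_j$. Conditioning on $Y_2$ shows that
\[
E(Y_1^\top Y_2)^4=3E(Y_2^\top\Sigma Y_2)^2=3(a_2^2+2a_4)\le9a_2^2 .
\]
By Lemma \ref{L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\|e_{12}\|_2\le\|\rho_1\rho_2-1\|_4\,\|Y_1^\top Y_2\|_4=o(\sqrt{a_2}).
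\end{equation}
Each $e_{ij}$ is odd in $g_i$ and in $g_j$, so the terms for distinct pairs are orthogonal. Hence $E(\sum'e_{ij})^2=o(Na_2)$. Finally, $\Tr(B_\epsilon^2)=\|W_1^\top W_2\|_2^2$ and $a_2=\|Y_1^\top Y_2\|_2^2$, so \eqref{key} also gives $\Tr(B_\epsilon^2)/a_2\to1$. Therefore
\begin{equation}\label{null}
{\sum}'W_i^\top W_j\Big/\sqrt{N\,\Tr(B_\epsilon^2)}\dto N(0,1).
\end{equation}

\medskip
\noindent(2) \emph{The alternative.} The limit \eqref{null} involves only the errors, so it still holds. We first record the effect of a shift on one sign.

\begin{lemma}\label{L3}
Let $w$ be a unit vector, let $h\in\mathbb R^p$ and $t=\|h\|$, and let $y$ be the spatial sign of $w+h$. For $0\le\delta\le1$,
\[
\|y-w\|\le2t,\qquad \|y-w-(I_p-ww^\top)h\|\le3t^{1+\delta}.
\]
\end{lemma}

\begin{proof}
Put $b=\|w+h\|-1$, so that $|b|\le t$ and $(1+b)y=w+h$. Then $y-w=h-by$, which gives the first bound. Expanding $\|w+h\|^2$ gives $b-w^\top h=(t^2-b^2)/2$. The vector in the second bound therefore equals
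\[
(w^\top h)w-by=-b(y-w)-\tfrac12(t^2-b^2)w .
\]
The left side has norm at most $2t$, and the right side has norm at most $5t^2/2$. Now use $\min\{t,t^2\}\le t^{1+\delta}$.
\end{proof}

We apply this with $w=W_i$, $h=\theta/\|\epsilon_i\|$ and $y=Z_i$. We also need one more consequence of Lemma \ref{L2}. Uniformly over unit vectors $x$, and for $j=0,1$,
\begin{equation}\label{op}
E\{\rho_1^j(x^\top W_1)^2\}\le\|\rho_1^{j+2}\|_2\,\|x^\top Y_1\|_4^2=O(\lambda).
\end{equation}
In particular, $\|B_\epsilon\|=O(\lambda)$.

\emph{Variance.} Let $D_i=Z_i-W_i$, so that $E\|D_i\|^2\le4\tau$ by Lemma \ref{L3}. Put
\[
K_{ij}=Z_i^\top Z_j-W_i^\top W_j=D_i^\top W_j+W_i^\top D_j+D_i^\top D_j .
\]
By independence, $E(D_1^\top W_2)^2\le4\tau\|B_\epsilon\|$ and $E(D_1^\top D_2)^2\le16\tau^2$. Each pair in $\sum'$ shares an index with fewer than $2m$ such pairs, itself included, and disjoint pairs give independent terms. Hence
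\[
\var\Big({\sum}'K_{ij}\Big)\le2mN\,EK_{12}^2=O\{Nm(\lambda\tau+\tau^2)\}=o(Na_2),
\]
where the last step is precisely (A4$'$). Since $EW_1=0$, we have $EK_{12}=\|EZ_1\|^2$. Combining this with \eqref{null} gives
\[
\frac{G_{dis,n}-N\|EZ_1\|^2}{\sqrt{N\,\Tr(B_\epsilon^2)}}\dto N(0,1).
\]

\emph{Mean.} Let $\zeta=E\|\epsilon_1\|^{-1}$. Lemma \ref{L3}, the Cauchy--Schwarz inequality and (A3) give
\[
\|EZ_1-A_\epsilon\theta\|\le3\|\theta\|\big(\|\theta\|^{2\delta}E\|\epsilon_1\|^{-2-2\delta}\big)^{1/2}=o(\zeta\|\theta\|).
\]
Now $\|\epsilon_1\|^{-1}=R_1^{-1}\|\Gamma U_1\|^{-1}$ and $\rho_1=\|g_1\|^{-1}\|\Gamma U_1\|^{-1}$. The sign $W_1$ is a function of $U_1$, which is independent of $R_1$ and of $\|g_1\|$. The radial factors therefore cancel from each of the following ratios, leaving the same matrix:
\[
I_p-\frac{A_\epsilon}\zeta=\frac{E(\|\epsilon_1\|^{-1}W_1W_1^\top)}{E\|\epsilon_1\|^{-1}}=\frac{E(\rho_1W_1W_1^\top)}{E\rho_1}.
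\]
By \eqref{op} and $E\rho_1\to1$, this matrix has norm $O(\lambda)=o(1)$. Thus $\|A_\epsilon\theta\|=\zeta\|\theta\|(1+o(1))$, and it follows that
\[
\|EZ_1\|^2=\|A_\epsilon\theta\|^2(1+o(1))=\theta^\top A_\epsilon^2\theta\,(1+o(1)).\tag*{$\blacksquare$}
\]

\end{document}
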